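\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\TSO}{\mathsf{TSO}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\Hist}{\mathsf{H}}
\newcommand{\Adr}{\mathsf{Adr}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\nxt}{\mathsf{nxt}}
\newcommand{\pspace}{\textsc{PSpace}}

\begin{document}
\title{Robustness against TSO without Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Robustness against Total Store Ordering (TSO) is usually defined through
traces, which record the source of every load. We study two definitions that
mention only observable behaviour, for programs whose threads are finite automata.

A program is \emph{history robust} if the memory receives the same sequences of
updates under TSO as under Sequential Consistency (SC). We prove that this
property is \pspace-complete for deterministic threads, with no bound on the
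store buffers, although TSO reachability is not primitive recursive for the same
programs. The result extends to certain nondeterministic threads. For
deterministic threads we also obtain decidability for arbitrarily many copies
and an algorithm for optimal fence insertion. For unrestricted threads the
problem is not primitive recursive.

A program is \emph{sequentially consistent}, in Lamport's sense, if what its
threads do in a TSO computation they can also do in an SC computation. We prove
that this property is undecidable for six threads. Moreover, no primitive
recursive test accepts all sequentially consistent programs and rejects all
programs that reach a new local state under TSO.
\end{abstract}

\section{Introduction}

Concurrent programs are designed with SC in mind \cite{Lamport79} and run on
processors that buffer their stores. For x86, the resulting model is TSO
\cite{x86}. Robustness says that the difference does not matter for a given
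program. To make this a decision problem, one has to fix what is compared.

Bouajjani, Derevenetc, and Meyer \cite{BDM} compare \emph{traces} \cite{SS88}:
the actions of each thread, the order of the stores to each address, and the
store from which each load takes its value. They reduce trace robustness to SC
reachability. They also observe that comparing reachable states instead makes
the problem non-primitive recursive. Traces, however, are a proxy. A thread sees
the value of a load and not its source, and a stale load may have no effect at
all. For example, trace robustness rejects the standard fence-free queue for one
producer and one consumer. One would like to compare only what can be observed,
and still pay no more than polynomial space.

A computation has two natural observers, the memory and the threads. This paper
treats both.

The memory sees the \emph{history} of a computation, the sequence of updates
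that reach it, each tagged with its thread. Loads, local states, and buffers are
hidden. We call a program \emph{history robust} if it has the same histories
under TSO and SC. Equivalently, every property of histories that holds under SC
holds under TSO. The queue is history robust. In general, history robustness and
trace robustness are incomparable.

Our main result is that \emph{history robustness is \pspace-complete for finite
programs with deterministic threads} (Theorem~\ref{thm:main}). Threads are given
as automata. If they are given with unboundedly many registers, our algorithm
takes exponential space. Determinism does not make TSO itself any easier, since
reachability remains non-primitive recursive. The reason for the drop in
complexity is the following. A buffer can be flushed at any moment, and in a
shortest violation SC must be able to imitate the flush. So the buffer always
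holds a word that the thread could have produced when running alone. For a
deterministic thread these words are prefixes of finitely many ultimately
periodic sequences, and one counter can replace the buffer.

We prove the theorem for the larger class of \emph{predictable} threads, which
may make choices at stores that reveal their local state. For this class the
problem remains decidable with arbitrarily many threads
(Theorem~\ref{thm:param}). For deterministic threads we compute optimal fence
sets (Theorem~\ref{thm:fence}). The problem becomes non-primitive recursive if
the threads are unrestricted, or if a single address is hidden from the history
(Theorem~\ref{thm:hard}).

The threads see their own instructions and the values they load. Comparing these
gives Lamport's original notion of sequential consistency. We show that
\emph{it is undecidable whether a finite program is sequentially consistent on
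TSO} (Theorem~\ref{thm:undec}), even if only one load can overtake a store. One
might hope for a cheap sound test that accepts all such programs and perhaps a
few more. In our model, where a load may wait for a value, no such test is
primitive recursive (Theorem~\ref{thm:gap}). The algorithms in this paper have
not been implemented.

\paragraph{Related work:}
Trace robustness against TSO is \pspace-complete \cite{BMM11}. Kobus Conrado et
al.\ \cite{Meta} recently extended the upper bound to all prefix-closed models
definable in Kleene algebra with tests, and proved undecidability for the
Relaxed model. Their execution graphs contain the source of each load, as do the
coarser graphs of \cite{MSO}. These results therefore apply to neither of our
notions.

Closest to history robustness are Owens' triangular race freedom \cite{Owens}
and the persistence of Abdulla, Atig, and Ngo \cite{AAN15}, which reduces to SC
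reachability. Both preserve the global order of stores, but both also preserve
the loads. They imply history robustness and reject the queue. Other work
tolerates particular stale loads, by marking busy waits \cite{LM19}, ignoring
unused values \cite{ML21}, or abstracting loads \cite{BEMT18}. We let the SC
computation use any loads whatsoever.

Alur, McMillan, and Peled \cite{AMP96} proved that sequential consistency of an
arbitrary finite-state memory system is undecidable. As noted in \cite{BDM},
this does not settle the case where the memory system is TSO.
Theorem~\ref{thm:undec} does.

We borrow several ideas. The use of attacks with a single delaying thread comes
from \cite{BMM11,BDM}. Viewing threads as readers of a common sequence of updates
resembles the single-buffer semantics of \cite{AACLR12}. Queues over bounded
languages are known to reduce to counters \cite{BFS20}; our point is that
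shortest violations satisfy such a restriction by themselves. The simulation of
lossy channels by store buffers is due to \cite{ABBM10}.

\section{Parallel Programs}

\paragraph{Syntax}
Fix sets $\Adr$ of addresses and $\Val$ of values. A \emph{memory} is a map
$\mu\colon\Adr\to\Val$. A \emph{thread} is an automaton with local states $Q$,
an initial state $q_0$, and transitions labelled by
\[
\mathsf{ld}(a,v),\qquad \mathsf{st}(a,v),\qquad \mathsf{rmw}(a,v,v'),\qquad
\mathsf{fence},\qquad \mathsf{loc}.
\]
These are loads, stores, locked instructions, fences, and local steps. We also
write $a=v?$ for a load and $a:=v$ for a store. A \emph{program} $P$ is a finite
set of threads with an initial memory $\mu_0$, which is zero unless stated
otherwise. The program is \emph{finite} if all these sets are finite, and they
are then listed explicitly. Programs in the language of \cite{BDM} take this
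form once register contents are made part of $Q$.

A thread is \emph{deterministic} if, disregarding locked instructions, each
state has at most one outgoing transition or has only loads of one address with
distinct values. It is \emph{fenced} if every state entered by a store has only
fence transitions.

\paragraph{TSO Semantics}
Each thread has a FIFO buffer. A store transition \emph{issues} the store by
appending it to the buffer. At any time the oldest store of a buffer may be
\emph{flushed}, that is, removed and applied to the memory. A transition
$\mathsf{ld}(a,v)$ is enabled if the newest store to $a$ in the thread's buffer
has value $v$, or if there is none and $\mu(a)=v$. Fences and locked
instructions need an empty buffer. The instruction $\mathsf{rmw}(a,v,v')$ also
needs $\mu(a)=v$, and it sets $\mu(a)$ to $v'$. A \emph{TSO computation} is a
finite sequence of steps from the initial state that ends with empty buffers.

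\paragraph{SC Semantics}
An \emph{SC computation} is a TSO computation in which each store is flushed
directly after it is issued.

\section{TSO Robustness without Traces}\label{sec:rob}

A program is \emph{sequentially consistent} if for each TSO computation there is
an SC computation in which every thread takes the same sequence of transitions.

An \emph{event} of thread $t$ is a flush $(t,\mathsf{st}(a,v))$ or a locked
instruction $(t,\mathsf{rmw}(a,v,v'))$. The \emph{history} of a computation is
its sequence of events. We write $\Hist_\TSO(P)$ and $\Hist_\SC(P)$ for the sets
of histories. The \emph{history robustness problem} is the following.
\begin{quote}
{\bf Given:} A program $P$.\\
{\bf Problem:} Is $\Hist_\TSO(P)$ equal to $\Hist_\SC(P)$?
\end{quote}
Local states matter only as far as the program writes them to memory. To
transfer mutual exclusion, for instance, one marks entry and exit by stores.

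Our example is a queue of capacity $B\geq4$, with local counters $T$ and $H$
that start at zero. Each thread repeats its line forever.
\begin{align*}
&\text{wait until } T-\mathit{head}<B;\ \ \mathit{buf}[T\bmod B]:=\mathit{item};
 \ \ T:=T+1;\ \ \mathit{tail}:=T\\
&\text{wait until } \mathit{tail}>H;\ \ \mathit{res}:=\mathit{buf}[H\bmod B];
 \ \ H:=H+1;\ \ \mathit{head}:=H
\end{align*}
The producer may load $\mathit{head}=0$ while $\mathit{tail}:=3$ is buffered.
The consumer may then store $\mathit{head}:=1$ and load $\mathit{tail}=2$. No SC
computation contains these two loads. Both let their thread proceed, so ignoring
failed iterations of the waits would not help. We show below that the queue is
nevertheless history robust.

Conversely, consider the threads $x:=1;\ y=0?;\ z:=1$ and $y:=1$. This program
is trace robust, but only TSO can update $y$, $x$, and $z$ in this order.

\section{Attacks on History Robustness}

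Nothing in this section requires the program to be finite. We first separate the
threads. A \emph{configuration} of thread $t$ is a triple $(q,w,\mu)$ of local
state, buffer, and memory. A \emph{run} of $t$ consists of the following moves.
Loads, issues, fences, and local steps are \emph{silent}. A flush or locked
instruction \emph{reads} the corresponding event. In addition, $t$ may at any
time read an event of another thread, which only updates $\mu$. A run is
\emph{sequential} if it starts with an empty buffer and flushes each store
directly after its issue.

Let $\TSO(t)$ be the set of words read by runs that start in
$(q_0,\varepsilon,\mu_0)$ and end with an empty buffer. Let $\SC(t)$ be the
subset read by sequential runs. Both sets are prefix closed. To see this, cut
the run after the prefix. If stores remain in the buffer, delete all silent
moves from the issue of the oldest one onwards.

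\begin{lemma}\label{lem:dec}
$\Hist_\TSO(P)=\bigcap_t\TSO(t)$ and $\Hist_\SC(P)=\bigcap_t\SC(t)$.
\end{lemma}
\begin{proof}
A computation projects to a run of each thread. Conversely, take one run per
thread, all reading the same word. They agree on the memory after each prefix,
and silent moves do not affect other threads. Before each event we schedule the
silent moves that precede it, those of its owner last. This gives a TSO
computation, which is an SC computation if all runs are sequential.\qed
\end{proof}

\begin{definition}
An \emph{attack} of thread $t$ is a word $he\in\TSO(t)\setminus\SC(t)$ where
$h\in\Hist_\SC(P)$ and $e$ is an event of $t$. A \emph{witness} for it is a run
of $t$ from the initial configuration that reads $h$ and ends with an empty
buffer and with a transition for $e$ enabled.
\end{definition}

Every attack has a witness. If $e$ is a locked instruction, cut a run for $he$
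just before it. If $e$ is a store, delete its issue, its flush, and all silent
moves after the issue.

\begin{theorem}[Characterization]\label{thm:char}
$P$ is history robust iff no thread has an attack. A fenced thread has no attack.
\end{theorem}
\begin{proof}
If $h\in\Hist_\SC(P)$ and $e$ is an event of $t$, then $he\in\SC(t')$ for all
$t'\neq t$. By Lemma~\ref{lem:dec}, an attack therefore lies in
$\Hist_\TSO(P)\setminus\Hist_\SC(P)$. Conversely, let $he$ be a shortest word in
this difference and let $t$ own $e$. Prefix closure gives $h\in\Hist_\SC(P)$.
Only $\SC(t)$ can fail to contain $he$, so $he$ is an attack.

A fenced thread makes no silent move between an issue and its flush. The issue
can thus be postponed until the flush, and $\TSO(t)=\SC(t)$.\qed
\end{proof}

Along an SC history of the queue, $\mathit{head}$ and $\mathit{tail}$ never
decrease, and a published slot is not overwritten before $\mathit{head}$ passes
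it. A test that once let a thread proceed thus still succeeds just before the
event it guards, and the slot still has the same content. The thread can do its
loads at that moment. Hence there is no attack.

We now examine the buffer of a witness. A \emph{solo word} from $(q,\mu)$ is a
word that consists of stores of $t$ and is read by a sequential run from
$(q,\varepsilon,\mu)$. Every suffix of a solo word is a solo word from some pair.

\begin{lemma}[Flushing]\label{lem:flush}
Let $he$ be a shortest attack of $t$. Suppose a witness for it has buffer $w$ at
a moment when it has read $g$. Then $gw\in\SC(t)$. In particular, $w$ is a solo
word.
\end{lemma}
\begin{proof}
Flushing the buffer at that moment shows $gw\in\TSO(t)$. The witness reads all
of $w$ later, so $|gw|\leq|h|$. As a prefix of $h$, the word $g$ lies in
$\Hist_\SC(P)$. Suppose $gw\notin\SC(t)$, and let $gw'e'$ be its shortest prefix
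outside $\SC(t)$. The other threads can read $w'$ because it contains only events
of $t$. Hence $gw'\in\Hist_\SC(P)$, and $gw'e'$ is an attack shorter than
$he$.\qed
\end{proof}

The lemma is useful when there are few solo words. The next definition asks for
this, but exempts stores that determine the state of their thread.

\begin{definition}
A store event of $t$ is a \emph{checkpoint} if $t$ has no fence transitions and
all transitions for this store have the same target state. Thread $t$ is
\emph{predictable} if, for each $(q,\mu)$, the solo words from $(q,\mu)$ that
contain no checkpoint are linearly ordered by the prefix relation.
\end{definition}

Deterministic threads are predictable. So are arbitrary threads all of whose
stores are checkpoints. A third example is a most general client of a library:
it chooses a call, announces it by a checkpoint, and runs a deterministic method
body. Threads that rely on checkpoints must implement their fences by locked
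instructions, which appear in the history.

A \emph{burst} is a sequence of silent moves, without fences, that starts with an
empty buffer and ends with an issue.

\begin{lemma}[Normal Form]\label{lem:nf}
If $t$ has an attack, then it has one with a witness $\rho_1\rho_2\rho_3$ such
that
\begin{enumerate}
\item $\rho_1$ is sequential,
\item $\rho_2$ is empty or a burst, and
\item throughout $\rho_3$ the buffer has the form $uv$, where $u$ was issued in
$\rho_2$, $v$ was issued in $\rho_3$, and $v$ is a solo word without checkpoints.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a witness $\rho$ for a shortest attack. If it issues no checkpoint, put
$\rho_3=\rho$ and apply Lemma~\ref{lem:flush}.

Otherwise let $(q,w,\mu)$ be the configuration directly after the last issue of
a checkpoint. Let $g$ be the word read so far and $\rho_3$ the rest of $\rho$. By
Lemma~\ref{lem:flush}, a sequential run reads $gw$. We stop it at its last flush.
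Since $w$ ends with the checkpoint, this run ends in state $q$.

Let $\rho_1$ be its part up to the last event of $g$. The remaining part reads
$w$. It contains no locked instruction, and no fence because $t$ has none.
Delete its flushes and call the result $\rho_2$. Every load still returns the
same value, since the stores that were applied to the memory are now found in the
buffer. So $\rho_2$ is a burst that ends in $(q,w,\mu)$, and $\rho_1\rho_2\rho_3$
is a witness. The words $v$ contain no checkpoint by the choice of $\rho_3$. They
are suffixes of solo words by Lemma~\ref{lem:flush}.\qed
\end{proof}

\section{Instrumentation}\label{sec:inst}

Let $P$ be finite and $t$ predictable. We construct a one-counter automaton
$P_t$ that searches for an attack of $t$. It has three parts: a monitor for
$\SC(t)$, a version of $t$ without a buffer, and the other threads under SC.

\subsection{The Monitor}

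The monitor is the subset construction for sequential runs of $t$. Its states
are pairs $c=(R,\mu)$ with $R\subseteq Q$, and we call $c$ \emph{live} if
$R\neq\emptyset$. We put $\delta(c,e)=(R',\mu')$, where $\mu'$ is $\mu$ updated by
$e$. The set $R'$ contains the final states of the sequential runs that start in
some $(q,\varepsilon,\mu)$ with $q\in R$, read only $e$, and stop there. Thus
$g\in\SC(t)$ iff $g$ leads from $(\{q_0\},\mu_0)$ to a live state. The number of
states is
\[N=2^{|Q|}\cdot|\Val|^{|\Adr|}.\]

The monitor also generates solo words. Suppose exactly one store $e$ of $t$ that
is not a checkpoint makes $\delta(c,e)$ live. Then we put $\out(c)=e$ and
$\nxt(c)=\delta(c,e)$. Otherwise we put $\out(c)=\bot$ and $\nxt(c)=c$. Define
\[\omega_c=\out(c)\cdot\out(\nxt(c))\cdot\out(\nxt^2(c))\cdots\]
and let $\omega_c[n]$ be its prefix of length $n$.

\begin{lemma}\label{lem:gen}
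(i) Every solo word without checkpoints is a prefix of some $\omega_c$.
(ii) Every letter of $\omega_c$ occurs in $\omega_c[N]$.
(iii) If $\omega_c[N]=\omega_{c'}[N]$, then $\omega_c=\omega_{c'}$.
\end{lemma}
\begin{proof}
(i) For a solo word from $(q,\mu)$ take $c=(\{q\},\mu)$. By predictability, each
proper prefix has exactly one extension by a non-checkpoint store to a solo word
from $(q,\mu)$. The claim follows by induction on the length.

(ii) The orbit of $c$ under $\nxt$ consists of its first $N$ elements.

(iii) This is Moore's argument \cite{Moore}. Write $c\equiv_k c'$ if
$\omega_c[k]=\omega_{c'}[k]$. Then $c\equiv_{k+1}c'$ iff $\out(c)=\out(c')$ and
$\nxt(c)\equiv_k\nxt(c')$. So these equivalences become finer until two
consecutive ones coincide, and are constant from then on. On $N$ states this
takes fewer than $N$ steps.\qed
\end{proof}

\subsection{Instrumentation of the Attacker}

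The instrumented thread keeps $q$ and $\mu$ in its control state. It first runs
sequentially. At some point it switches to a second phase, where it represents
the buffer $uv$ of Lemma~\ref{lem:nf} by the following data.

\begin{itemize}
\item For $u$ it keeps two pairs $z,z_f$, each of a local state and a memory, and
a set $X$ of addresses. They form a promise: a sequential run without fences
leads from $z$ to $z_f$ and reads $u$, and $X$ is the set of addresses in $u$.
The letters of $u$ are chosen only when they are flushed.
\item For $v$ it keeps $c$, $d$, and $n$ with $v=\omega_c[n]$ and $d=\nxt^n(c)$.
The control state holds $\min(n,N)$ and the counter holds the rest of $n$.
\item A map $\lambda$ holds the last value issued to each address.
\end{itemize}

The second phase starts with $X=\emptyset$, $n=0$, and an arbitrary $c=d$. Its
moves are as follows.

\begin{description}
\item[Burst.] This is allowed only as the first move. Guess $z_f=(q',\nu)$ and
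$X\neq\emptyset$. Set $z:=(q,\mu)$, then $q:=q'$, and $\lambda(a):=\nu(a)$ for
$a\in X$.
\item[Issue of $e$.] Take a transition for $e$ and update $\lambda$. If $n<N$,
guess $c'$ with $\omega_{c'}[n+1]=\omega_c[n]\cdot e$, and set $c:=c'$ and
$d:=\nxt^{n+1}(c')$. If $n\geq N$, require $\out(d)=e$ and set $d:=\nxt(d)$. In
both cases increment $n$.
\item[Flush with $X\neq\emptyset$.] Guess a store $e$ of $t$, say to address $a$,
and a pair $z'$ such that a sequential run without fences leads from $z$ to $z'$
and reads $e$. Guess $X'$ with $X=X'\cup\{a\}$. If $X'=\emptyset$, require
$z'=z_f$. Read $e$, and set $z:=z'$ and $X:=X'$.
\item[Flush with $X=\emptyset$.] Require $n>0$. Read $\out(c)$, set
$c:=\nxt(c)$, and decrement $n$.
\item[Load of $a$.] The value is $\lambda(a)$ if $a\in X$ or if
$\omega_c[\min(n,N)]$ contains a store to $a$. Otherwise it is $\mu(a)$.
\item[Other moves.] Fences and locked instructions require $X=\emptyset$ and
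$n=0$. Local steps and events of other threads are treated as in a run.
\end{description}

\subsection{Soundness and Completeness}

In $P_t$, the other threads run under SC on the memory $\mu$. The instrumented
thread reads their events, and the monitor reads all events. A \emph{goal
configuration} is one in the second phase where $X=\emptyset$, $n=0$, the monitor
is live, and $t$ has an enabled transition for an event that would take the
monitor to a state that is not live.

\begin{theorem}[Soundness and Completeness]\label{thm:inst}
In a finite program, a predictable thread $t$ has an attack iff $P_t$ reaches a
goal configuration.
\end{theorem}
\begin{proof}
\emph{Soundness.} Consider a path to a goal configuration. Let $h$ be the word it
reads and $e$ the event from the goal condition. We reconstruct a run of $t$.

If the path makes the Burst move, let $w$ be the sequence of stores flushed with
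$X\neq\emptyset$. The path ends with $X=\emptyset$. By backward induction, $X$ is
therefore always the set of addresses in the unflushed suffix $u$ of $w$. The
guessed steps combine to a sequential run without fences that reads $w$ and leads
from the pair $(q,\mu)$ at the Burst move to $(q',\nu)$. As in
Lemma~\ref{lem:nf}, deleting its flushes gives silent moves from
$(q,\varepsilon,\mu)$ to $(q',w,\mu)$. For each address $a$ in $w$, the last
value stored to it is $\nu(a)$. If there is no Burst move, $u$ is always empty.

The moves maintain that $v=\omega_c[n]$ is the sequence of stores issued
individually and not yet flushed. By Lemma~\ref{lem:gen}(ii), a load correctly
tests whether its address occurs in $uv$. If it does, the last store issued to
that address is still buffered, and $\lambda$ holds its value. Hence every move
corresponds to a move of $t$ with buffer $uv$, and $he\in\TSO(t)$. The monitor
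shows that $h\in\SC(t)$ and $he\notin\SC(t)$. The other threads read $h$
sequentially, so $he$ is an attack.

\emph{Completeness.} Take an attack $he$ with a witness as in
Lemma~\ref{lem:nf}. The other threads can read $h$ because $h\in\Hist_\SC(P)$.
The first phase follows $\rho_1$. If $\rho_2$ is a burst, flushing each of its
stores at once turns it into a sequential run without fences. This run supplies
the guesses for the Burst move and for the flushes of $u$.

It remains to check that no issue in $\rho_3$ is blocked. Suppose
$v=\omega_c[n]$ is extended by $e'$. By Lemmas~\ref{lem:nf}
and~\ref{lem:gen}(i), we have $ve'=\omega_{c'}[n+1]$ for some $c'$. If $n<N$, we
guess this $c'$. If $n\geq N$, Lemma~\ref{lem:gen}(iii) gives
$\omega_{c'}=\omega_c$, and so $e'=\out(d)$. The witness thus leads to a goal
configuration.\qed
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
History robustness is \pspace-complete for finite programs in which every thread
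is predictable or fenced. It is \pspace-hard already for two deterministic
threads.
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:char} and~\ref{thm:inst}, it suffices to search $P_t$ for
each thread $t$ that is not fenced. Since $\log N$ is polynomial, a control state
of $P_t$ takes polynomially many bits. A move can be checked in polynomial space.
In particular, $\omega_c[n]$ for $n\leq N$ can be enumerated letter by letter.
The counter changes by at most one per move, and it is zero at the start and at
the goal.

We use the following fact \cite{CCHPW16}. If a one-counter automaton with zero
tests and $m$ control states has a path between two configurations with counter
zero, then it has one of length $O(m^2)$. So the counter also needs only
polynomially many bits, and Savitch's theorem gives the upper bound.

For hardness, take a deterministic linear bounded automaton and an input. The
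first thread simulates it, with the tape in memory and the state and head
position in its local state. On acceptance it executes $x:=1;\ y=0?;\ z_1:=1$.
The second thread is $y:=1;\ x=0?;\ z_2:=1$. If the input is accepted, TSO has a
history with both $z_1:=1$ and $z_2:=1$, and SC has none. Otherwise no thread
loads an address that the other one writes, and the program is history
robust.\qed
\end{proof}

\section{Robustness for Parameterized Programs}

As in \cite{BDM}, a \emph{parameterized program} stands for all programs obtained
by taking any number of copies of each of its threads. It is history robust if
all these instances are.

\begin{theorem}\label{thm:param}
History robustness is decidable for finite parameterized programs in which every
thread is predictable or fenced.
\end{theorem}
\begin{proof}
Fix one copy $t$ of a thread that is not fenced. Its instrumentation and its
monitor do not depend on which other thread owns an event. They are therefore the
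same in all instances. We represent the remaining copies by one counter per local
state, as in \cite{BDM}. Extra transitions create copies in their initial states.
An SC step of a copy moves one token and tests or updates the finite control.

The result is a vector addition system with states in which one counter, that of
$P_t$, can be tested for zero. By Theorem~\ref{thm:inst}, it reaches a goal
control state iff $t$ has an attack in some instance. Reachability in such
systems is decidable \cite{Reinhardt,Bonnet}.\qed
\end{proof}

\section{Fence Insertion}

To insert a fence at state $q$, move the outgoing transitions of $q$ to a fresh
state and add a fence transition from $q$ to that state. A set of states is
\emph{valid} if inserting fences at them makes the program history robust. Each
state has a positive integer cost.

\begin{theorem}\label{thm:fence}
For finite programs with deterministic threads, a valid set of least cost can be
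computed in polynomial space, separately for each thread.
\end{theorem}
\begin{proof}
Inserting fences preserves determinism and changes none of the sets $\SC(t)$.
Whether $t$ has an attack thus depends only on the fences in $t$. With fences at
all states, $t$ is fenced and has no attack. For each thread we enumerate the
sets of states, test each set as in Theorem~\ref{thm:main}, and keep a cheapest
one that leaves no attack. By Theorem~\ref{thm:char}, the union is valid and of
least cost.\qed
\end{proof}

\section{Lower Bounds and Undecidability}

Our constructions share one gadget. A \emph{link} over an alphabet has one
Boolean address per letter. A thread \emph{opens} the link by storing $1$ to all
its addresses, and \emph{closes} it by storing $0$. It \emph{offers} a letter by
storing $1$ and later $0$ to that letter's address. Offers on one link never
overlap. A thread \emph{requests} a letter by loading $1$ from its address.

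Suppose a link is closed at some point, and afterwards nobody opens it and only
one thread makes offers. Then at most one address holds $1$ at a time. If another
thread makes requests, consecutive ones for different letters, they are served
by distinct offers in order. The requested word is then a subsequence of the
offered word. We write $\sqsubseteq$ for the subsequence relation.

\subsection{Non-Primitive Recursive Bounds}

A lossy channel system is a finite automaton that sends to and receives from a
FIFO channel that may lose messages. Reachability of a control state is not
primitive recursive, even with one channel \cite{Sch02}.

\begin{theorem}\label{thm:gap}
No primitive recursive test accepts all sequentially consistent finite programs
and rejects all finite programs in which some local state is reachable under TSO
but not under SC. This holds already for two threads.
\end{theorem}
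\begin{proof}
Take a lossy channel system with messages $M$ and a target state. We use two
links $F$ and $G$ over $M\cup\{\#,\$\}$, where $G$ is initially open. Thread $t$
\emph{sends} $m$ by offering $m$ and then $\$$ on $F$. It \emph{receives} $m$ by
requesting $m$ and then $\$$ on $G$. Thread $t'$ is fenced.
\begin{align*}
t:\ \ & p:=1;\ \text{close }F;\ \mathsf{fence};\ \text{send }\#;\
 \text{receive }\#;\\
 &\text{simulate the system up to its target};\ \ r=1?;\ \ p=1?;\ \ z:=1\\
t':\ \ & \text{open }F;\ \text{close }G;\ p:=0;\ r:=1;\\
 &\text{repeat: request some letter on $F$, then offer it on $G$}
\end{align*}

Suppose the target is reachable. Let $t'$ execute its first line, and then let
$t$ follow a run of the system, keeping its offers in the buffer. For each
request of $t$, flush up to the first store of the matching offer and let $t'$
echo it. Offers flushed on the way are lost. In this way $t$ reaches $z:=1$.

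Conversely, suppose $t$ passes the load $p=1?$. It has seen $r=1$, so $p:=0$
reached the memory before $p:=1$. Hence $t'$ opened $F$ and closed $G$ before $t$
closed $F$. Consecutive requests of $t$ differ, so distinct offers of $t'$ serve
them. For $j\geq2$, thread $t'$ obtained the letter for the $j$-th request of $t$
after the $(j-1)$-th one, and thus from an offer of $t$. Under SC this is
impossible for $j=2$, because $F$ is closed between the first two requests. Under
TSO these offers of $t$ are distinct and in order. So the messages from $M$ that
$t$ receives form a subsequence of those it sends, and each is received after it
is sent. The target is therefore reachable.

We have shown that a reachable target gives a local state that only TSO reaches.
If the target is unreachable, no computation contains $p=1?$. We can then replay
any TSO computation under SC. First run $t$, up to but excluding $r=1?$. Its
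requests succeed because $G$ is still open. Then run $t'$, whose requests succeed
because it has opened $F$. Finally execute $r=1?$ if it occurred. So the program
is sequentially consistent.\qed
\end{proof}

\begin{theorem}\label{thm:hard}
The following problems for finite programs are not primitive recursive:
(i) history robustness with unrestricted threads;
(ii) for deterministic threads, equality of the TSO and SC histories after
erasing the events on one given address;
(iii) for deterministic threads, TSO reachability of a local state.
\end{theorem}
\begin{proof}
(i) In the previous construction, give $t$ an alternative initial branch that
performs arbitrary stores to addresses other than $z$. If the target is
reachable, $z:=1$ occurs in a TSO history and in no SC history. Otherwise the new
branch reads every TSO history sequentially. As $t'$ is fenced, the program is
then history robust by Lemma~\ref{lem:dec}.

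(ii), (iii) Add a thread that stores $1$ and $0$ in turn to a fresh address. Let
the other threads select their next transition by loading this address. All
threads are now deterministic, and the scheduler can still produce every sequence
of choices. Under both semantics, the same original states are reachable, and the
histories are unchanged once the fresh address is erased.\qed
\end{proof}

\subsection{Sequential Consistency Is Undecidable}

We reduce from Post's correspondence problem. A TSO computation will be able to
make four threads choose the same index word. An SC computation will be able to
imitate it only if this word is not a solution. For this we express inequality of
words by the subsequence relation.

Let $\Gamma$ be an alphabet and $\gamma\in\Gamma$. We use the letters
$\Gamma\times\{0,1\}$ and read second components modulo $2$. For
$b=b_1\cdots b_n$ put
\[\beta(b)=(b_1,1)(b_2,2)\cdots(b_n,n)(\gamma,n+1).\]
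For $a=a_1\cdots a_m$, the word $\alpha(a)$ consists of $m$ blocks, each of which
lists every letter once. Block $k$ starts with the letters of parity $k$ other
than $(a_k,k)$. It continues with the letters of parity $k+1$ and ends with
$(a_k,k)$.

\begin{lemma}\label{lem:neq}
If $|b|\leq|a|$, then $\beta(b)\sqsubseteq\alpha(a)$ iff $a\neq b$.
\end{lemma}
\begin{proof}
Every block can match one letter, which suffices if $n<m$. If $n=m$ and
$b_k\neq a_k$, block $k$ matches both the $k$-th and the $(k+1)$-th letter. If
$a=b$, then by induction the $k$-th letter cannot be matched before the end of
block $k$. No room is left for the last letter.\qed
\end{proof}

\begin{theorem}\label{thm:undec}
It is undecidable whether a finite program is sequentially consistent. This holds
for six threads, five of which are fenced, while the sixth is straight-line code
with a single load. It also holds if the SC computation only has to reproduce the
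sequence of stores of each thread.
\end{theorem}
\begin{proof}
Let $f_1,f_2\colon I^*\to\Gamma^*$ be morphisms. It is undecidable whether
$f_1(s)=f_2(s)$ for some $s\in I^+$.

\emph{Construction.} There are four \emph{workers} $Z,A,B,C$. In its \emph{body},
worker $W$ chooses a word $s_W\in I^+$ letter by letter. Between $Z$ and each
other worker there are two \emph{handshake links} over $I\times\{0,1\}$, one in
each direction. For its $k$-th letter $i$, each end offers $(i,k)$ on its
outgoing link and, during the offer, requests $(i,k)$ on the incoming one.
Worker $Z$ does this with $A$, $B$, and $C$ in turn. There are two further links.
\begin{itemize}
\item On $L_1$, worker $A$ offers $\alpha(f_1(s_A))$ and $B$ requests
$\beta(f_2(s_B))$.
\item On $L_2$, worker $B$ offers $\alpha(f_2(s_B))$ and $C$ requests
$\beta(f_1(s_C))$.
\end{itemize}
The workers produce these words piece by piece after each handshake, which needs
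only finitely many states. We say that $L_j$ \emph{fits} if the word requested on
it is a subsequence of the word offered on it.

Let $O_j$ be the code that opens all links except $L_j$. The threads are listed
below, with $W\in\{A,B,C\}$. All of them except $K$ have a fence after each store.
\begin{align*}
Z:\ \ & \ell:=1;\ \mathit{go}:=1;\ \text{body};\ d_A=1?;\ d_B=1?;\ d_C=1?;\\
 &\ell=1?;\ x=0?;\ \mathit{ok}_Z:=1\\
W:\ \ & \mathit{go}=1?;\ \text{body};\ d_W:=1\\
K:\ \ & O_1;O_1;O_1;\ \text{close all links};\ \ell:=0;\\
 & O_2;O_2;O_2;\ \text{close all links};\ \ell:=0;\\
 &\mathsf{fence};\ x:=1;\ y=0?;\ \mathit{ok}_K:=1\\
K':\ \ & y:=1;\ \text{open $L_1$ and $L_2$ any number of times}
\end{align*}

Call a computation \emph{complete} if it contains both $x=0?$ and $y=0?$. An
incomplete computation can be replayed under SC. If $y=0?$ is missing, no load
overtakes a store, and we postpone each issue until its flush. If $x=0?$ is
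missing, nobody loads $x$. We then flush $x:=1$ at once and postpone the other
issues as before.

\emph{Complete computations.} Consider the interval from the flush of $\ell:=1$
to the load $\ell=1?$. It contains all four bodies in full, and neither flush of
$\ell:=0$. Because of $y=0?$ and the fence in $K$, the stores of $K'$ reach the
memory only after the second $\ell:=0$. There are three cases.
\begin{enumerate}
\item The interval lies before the first $\ell:=0$. Then $L_1$ is closed at its
start and is not opened in it, so $L_1$ fits.
\item It lies between the two stores $\ell:=0$. Then $L_2$ fits for the same
reason.
\item It lies after the second one. Then the same reasoning applies to all
handshake links. So $s_Z$ and $s_W$ are subsequences of each other for each $W$,
and all four words are equal.
\end{enumerate}
In an SC computation, $x=0?$, $x:=1$, $y=0?$, and $y:=1$ occur in this order.
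Thus $K'$ starts after the interval, and $L_1$ fits in case~3 as well. Hence
\emph{in every complete SC computation, $L_1$ or $L_2$ fits}.

Conversely, \emph{a complete TSO computation in which $L_1$ or $L_2$ fits can be
replayed under SC}. Suppose $L_1$ fits. After the first $O_1$, run $Z$ to the end
of its body. After the second, run $A$ and $B$, placing the requests on $L_1$
inside matching offers. After the third, run $C$. All other requests succeed,
because their link has been opened and nobody has written to it since. Then
finish $Z$, finish $K$, and run $K'$. If $L_2$ fits, first run $K$ through the
first $\ell:=0$. Then use the three copies of $O_2$ in the same way, for $Z$, for
$A$, and for $B$ together with $C$.

\emph{Correctness.} Suppose there is no solution. In case~3 the common word $s$
satisfies $f_1(s)\neq f_2(s)$. By Lemma~\ref{lem:neq}, $L_1$ fits if
$|f_2(s)|\leq|f_1(s)|$, and $L_2$ fits otherwise. So one of the two links fits in
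every case, and the program is sequentially consistent.

Suppose $s$ is a solution. Run $K$ to its end, leaving its last two stores in the
buffer. Let $K'$ store $y:=1$. Let all workers choose $s$ and perform their
handshakes in step, while $K'$ opens $L_1$ and $L_2$ before each request on them.
Then finish $Z$ and flush the buffer of $K$. This is a TSO computation.

An SC computation with the same stores in each thread contains both
$\mathit{ok}$ stores, so it is complete. Its offers on the handshake links show
that all workers chose $s$. By Lemma~\ref{lem:neq} neither link fits, which is a
contradiction.\qed
\end{proof}

The programs in Theorem~\ref{thm:undec} satisfy the assumptions of
Theorem~\ref{thm:main}. On this one class of programs, comparing the TSO and SC
histories takes polynomial space, while comparing their tuples of projections to
the threads is undecidable.

\end{document}
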